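\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\br}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Retr}{\mathrm{Retr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\loss}{\mathrm{loss}}

\begin{document}
\title{Every Local Minimizer of Sparse CCA Is Sparse,\\ and Its Sample Correlations Certify Its Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Ma, Xue and Zou pose sparse canonical correlation analysis (CCA) as an $\ell_{2,1}$-penalized problem on two generalized Stiefel manifolds. This problem can have fully dense stationary points and many spurious local minimizers. We ask how many variables a local minimizer can select, and whether it can display a correlation that is absent from the population. For Gaussian data with $s$ relevant variables, $r$ fitted pairs and a penalty of the usual group-Lasso order, we prove that every local minimizer selects $O(s+r)$ variables and that none overfits. No initialization or signal strength is assumed. When $r$ is the true rank, every local minimizer either attains the minimax rate or has a sample canonical correlation at the noise level. On pure noise, or on well-conditioned data with a large penalty, at most $r(r+1)/2$ variables per block survive, and the deterministic bound is sharp. The statistical guarantees need only two closed-form inequalities per selected variable, which a safeguarded version of the A-ManPG algorithm enforces in the limit.
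\end{abstract}

\section{Introduction}

Hotelling's canonical correlation analysis \cite{hotelling} looks for highly correlated linear combinations of two groups of variables. For data matrices $X\in\br^{n\times p}$ and $Y\in\br^{n\times q}$ of rank at least $r$, the first $r$ pairs solve
\[
\max_{A\in\br^{p\times r},\,B\in\br^{q\times r}}\ \Tr(A^\top X^\top YB),\quad \mathrm{s.t.}\ A^\top X^\top XA=B^\top Y^\top YB=I_r .
\]
If $X$ has rank $n$, all $r$ fitted correlations equal one, whatever $Y$ is. In high dimensions they therefore say nothing about the population.

The usual remedy is to select a few variables. Chen et al.\ \cite{cmxz} do so through the multiple Sparse CCA model
\begin{equation}\label{scca}
\begin{array}{ll}
\min & F(A,B):=-\Tr(A^\top X^\top YB)+\tau\|A\|_{2,1}+\tau\|B\|_{2,1}\\
\mathrm{s.t.} & A^\top X^\top XA=I_r,\quad B^\top Y^\top YB=I_r,
\end{array}
\end{equation}
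where $\|A\|_{2,1}$ is the sum of the Euclidean norms of the rows of $A$. We give both penalties the same weight $\tau>0$, as their experiments do. Their alternating manifold proximal gradient method (A-ManPG) finds stationary points of \eqref{scca}, and the points it finds in practice are very sparse. At the largest penalty they test, the median number of nonzero entries per block is between 10 and 12, out of 600 or 1200.

Stationarity does not explain this. The constraints exclude zero, so a large penalty cannot shrink the solution away as it does in regression. In fact \eqref{scca} can have fully dense stationary points for every $\tau$, and it can have almost $pq$ spurious local minimizers however large the sample is (Section \ref{sec:ex}). We are led to the following question.
\begin{quote}
\emph{How many variables can a local minimizer of \eqref{scca} select, and can it report a strong correlation that is not there?}
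\end{quote}

\textbf{Sparsity} holds at every local minimizer. Suppose that the data are Gaussian and that the population canonical vectors involve $s_u$ and $s_v$ variables. If $\tau$ is a large multiple of $\sqrt{(r+\log(p+q))/n}$ and $\tau^2(s_u+s_v+r)\le1$, then all local minimizers have $O(s_u+s_v+r)$ nonzero rows. There is also a limit to what the penalty can do. A large $\tau$ forces the number of nonzero rows down to $r(r+1)/2$, but in general no further, although $r$ rows suffice for feasibility.

\textbf{Accuracy} can be read off the solution. Let $r$ be the true number of canonical pairs, and let $\hat\rho$ be the smallest singular value of $A^\top X^\top YB$. At every local minimizer, the squared estimation error is at most a constant times
\[
\frac{(s_u+s_v)(r+\log(p+q))}{n\hat\rho^{\,2}} .
\]
Thus a bad local minimizer always reveals itself through a small $\hat\rho$. The bound is uniform, so it remains valid after any number of data-dependent restarts.

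Section \ref{sec:existing} discusses related work. Section \ref{sec:main} states the results and the safeguarded algorithm, and Section \ref{sec:ex} gives examples that show their limits. The Appendix contains the optimality conditions and the proofs.

\section{Existing Results}\label{sec:existing}

We first discuss error bounds for Sparse CCA, and then bounds on the number of selected variables.

\subsection{Statistical Guarantees}

The minimax theory is due to Gao et al.\ \cite{gmrz,gmz}, who attain the optimal rates by exhaustive search with known sparsity levels. The CoLaR method of \cite{gmz} attains them by two convex programs when $n\gtrsim s_us_v\log(p+q)/\rho_r^2$, where $\rho_r$ is the $r$-th population canonical correlation. Another convex estimator is studied in \cite{wu}. Among nonconvex methods, iterative thresholding \cite{capit}, truncated Rayleigh flow \cite{tan} and thresholded gradient descent \cite{gaoma} reach optimal rates when they start near the truth. Each of these results concerns one estimator or one trajectory.

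Loh and Wainwright \cite{lw} bound the error of all stationary points of penalized problems under restricted strong convexity. Such a conclusion is false for \eqref{scca}, because spurious local minimizers exist. For Sparse PCA, Jankov\'a and van de Geer \cite{jvdg} and Elsener and van de Geer \cite{evdg} treat all stationary points inside a neighborhood of the truth. We know of no earlier statistical guarantee that covers all local minimizers of \eqref{scca}.

\subsection{The Number of Selected Variables}

For the Lasso and the group Lasso, one bounds the size of the support by summing the optimality conditions over it \cite{brt,lounici}. We use this device too, but here first-order conditions cannot suffice. Coordinatewise second-order conditions are known to force sparsity under concave penalties \cite{cxy,lyly}. Our tests are in that spirit, although our penalty is convex and the negative curvature comes from the constraint.

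Gaynanova et al.\ \cite{gbw} prove a \emph{lower} bound on the support of nonzero solutions of $\ell_1$-penalized generalized eigenvalue problems with an inequality constraint. On the ordinary Stiefel manifold, the minimizers of $\|A\|_{2,1}$ have exactly $r$ nonzero rows; see \cite[Section 5]{lwzb}. For correlated variables we obtain $r(r+1)/2$ instead, by a dimension count like that of Barvinok and Pataki \cite{barvinok,pataki}.

\section{A Unified Analysis of Local Minimizers}\label{sec:main}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $x_j$ for the $j$-th column of $X$. A set used as a subscript selects columns of a data matrix, as in $X_J$, and rows of a coefficient matrix, as in $A_J$. We also use the norm $\|E\|_{(r)}=(\sum_{i\le r}\sigma_i(E)^2)^{1/2}$, formed from the $r$ largest singular values. It is invariant under transposition, does not increase on passing to submatrices, and satisfies
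\begin{equation}\label{kyfan}
\|E\|\le\|E\|_{(r)}\le\min\{\sqrt r\|E\|,\|E\|_F\},\qquad \|EQ\|_F\le\|E\|_{(r)}\|Q\|\ \text{ if }\mathrm{rank}\,Q\le r .
\end{equation}

Let $(A,B)$ be feasible, and let $S$ and $T$ index the nonzero rows of $A$ and $B$. Put
\[
U=XA,\qquad V=YB,\qquad R=U^\top V .
\]
The matrices $U,V$ have orthonormal columns, so $\|R\|\le1$. For $j\in S$, write the $j$-th row of $A$ as $t_jw_j^\top$ with $t_j>0$ and $\|w_j\|=1$. Define
\[
\Lambda=\sum_{j\in S}t_jw_jw_j^\top,\qquad \Gamma=\tau\Lambda-\tfrac12(R+R^\top),\qquad z_j=U^\top x_j,\qquad \nu_j=\|x_j-Uz_j\| .
\]

\begin{definition}\label{def:stable}
A stationary point of \eqref{scca} is \emph{row-stable} if every $j\in S$ passes the tests
\begin{align}
\nu_j^2\,w_j^\top\Gamma w_j&\le\tau z_j^\top\Lambda z_j,\label{T1}\\
\nu_j^2\,\lambda_{\max}(\Gamma)&\le\tau\big(z_j^\top\Lambda z_j-2w_j^\top z_j+1/t_j\big),\label{T2}
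\end{align}
and the same holds with $(X,A)$ and $(Y,B)$ exchanged.
\end{definition}

Every local minimizer is row-stable (Lemma \ref{lem:tests}). Once $X^\top U$, $\Lambda$, $\Gamma$ and $\lambda_{\max}(\Gamma)$ are known, the tests cost $O(r^2)$ operations per row. Nowhere do we require $X^\top X$ or $Y^\top Y$ to be nonsingular.

\subsection{Arbitrary Data}

Our first result is deterministic. We state it for $A$; it holds for $B$ by symmetry.

\begin{theorem}\label{thm:det}
Let the columns of $X$ have unit norm, and put $N_r=r(r+1)/2$.
\begin{itemize}
\item[(i)] Every row-stable point satisfies $|S|\le(\sqrt2+5/\tau)^2\|X_S\|_{(r)}^2$.
\item[(ii)] Suppose that $X_J^\top X_J$ has condition number at most $\kappa$ whenever $|J|=N_r+1$. If $\tau>\kappa+3$, then every local minimizer satisfies $|S|\le N_r$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:pre}.
\end{proof}

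Here $\|X_S\|_{(r)}^2$ is the sum of the $r$ largest eigenvalues of $X_S^\top X_S$. Part (i) has a geometric source. As $\tau\to\infty$, every selected column must lie within $45^\circ+o(1)$ of the span of the fitted variates $U$ (Lemma \ref{lem:angle}), and few weakly correlated columns can be that close to one $r$-dimensional space.

\subsection{Gaussian Data}

Put
\[
s_*=s_u+s_v+r,\qquad \eta=\sqrt{\frac{r+\log(p+q)}{n}},\qquad \omega=\tau\sqrt{s_*}.
\]
The constants $C_0,\dots,C_3$ below depend only on $K$.

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[(1)] The rows of $\sqrt n\,[X,Y]$ are independent $\mathcal N(0,\Sigma)$ vectors. The diagonal blocks $\Sigma_x,\Sigma_y$ of $\Sigma$ have all eigenvalues in $[1/K,K]$.
\item[(2)] The nonzero rows of $\Sigma_x^{-1}\Sigma_{xy}$ and $\Sigma_y^{-1}\Sigma_{yx}$ are indexed by sets $S_*$ and $T_*$ of sizes $s_u$ and $s_v$.
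\item[(3)] The penalty satisfies $C_0\eta\le\tau\le s_*^{-1/2}$, where $C_0$ is sufficiently large.
\end{itemize}
\end{assumption}

Neither the rank of $\Sigma_{xy}$ nor the size of the canonical correlations is restricted. The following is our main result.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, with probability at least $1-2(p+q)^{-2}$, the following hold for all admissible $\tau$ and all row-stable points, and hence for all local minimizers.
\begin{itemize}
\item[(i)] The point is sparse: $\max\{|S|,|T|\}\le C_1s_*$.
\item[(ii)] It does not overfit:
\[
\|A^\top\Sigma_{xy}B-R\|_F+\|A^\top\Sigma_xA-I_r\|_F+\|B^\top\Sigma_yB-I_r\|_F\le C_1\eta\sqrt{s_*}.
\]
\item[(iii)] It nearly solves the population CCA equations:
\[
\|\Sigma_x^{-1}\Sigma_{xy}B-AR\|_F+\|\Sigma_y^{-1}\Sigma_{yx}A-BR\|_F\le C_1\omega .
\]
\item[(iv)] If $\Sigma_{xy}=0$ and the point is a local minimizer, then also $\max\{|S|,|T|\}\le r(r+1)/2$.
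\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:stat}.
\end{proof}

At a stationary point $R$ is symmetric. Replacing $(A,B)$ by $(AQ,BQ)$ with $Q$ orthogonal preserves $F$ and row-stability, so we may take $R$ diagonal. Part (iii) then places the $k$-th column of $A$ within $C_1\omega/|R_{kk}|$ of the span of the population canonical vectors. This holds even when $r$ is misspecified.

When $r$ is the true rank, we can write
\begin{equation}\label{pair}
\Sigma_{xy}=\Sigma_xA_*\diag(\rho_1,\dots,\rho_r)B_*^\top\Sigma_y,\qquad A_*^\top\Sigma_xA_*=B_*^\top\Sigma_yB_*=I_r,
\end{equation}
with $\rho_1\ge\dots\ge\rho_r>0$. We measure the error by the prediction loss of \cite{gmz}, summed over the two blocks:
\[
\loss(A,B)=\min_{Q^\top Q=I_r}\|\Sigma_x^{1/2}(A-A_*Q)\|_F^2+\min_{Q^\top Q=I_r}\|\Sigma_y^{1/2}(B-B_*Q)\|_F^2 .
\]

\begin{theorem}\label{thm:dich}
Suppose that Assumption \ref{ass} and \eqref{pair} hold, and let $\hat\rho=\sigma_{\min}(R)$. On the event of Theorem \ref{thm:main}, every row-stable point satisfies
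\begin{equation}\label{cert}
\hat\rho^{\,2}\,\loss(A,B)\le C_2\omega^2 ,
\end{equation}
and at least one of the following holds:
\begin{itemize}
\item[(a)] $\hat\rho<C_2\omega$;
\item[(b)] $\hat\rho\ge\rho_r/8$ and $\loss(A,B)\le64C_2\omega^2/\rho_r^2$.
\end{itemize}
If $\rho_r\ge C_3\omega$, then every point of type (a) has $F(A,B)\ge\min F+\rho_r/8$. In particular, all global minimizers are of type (b).
\end{theorem}
\begin{proof}
See Appendix \ref{app:stat}.
\end{proof}

\begin{remark}
For $\tau\asymp\eta$, the bound in (b) has order $(s_u+s_v)(r+\log(p+q))/(n\rho_r^2)$. When $r\le\min\{s_u,s_v\}/2$, the minimax lower bound of \cite[Theorem 3.2]{gmz} for the first block has order $\min\{1,s_u(r+\log(ep/s_u))/(n\rho_r^2)\}$, and likewise for the second. Hence (b) is optimal for the summed loss when $\rho_r\gtrsim\omega$ and both $\log(ep/s_u)$ and $\log(eq/s_v)$ have order $\log(p+q)$. Unlike \cite{gmz}, we do not obtain separate rates for the two blocks.

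Our sample size needs to be only linear in $s_u+s_v$. This is consistent with the Planted Clique barrier of \cite{gmz}, because the theorem recognizes an accurate point but does not promise that one can be found quickly.
\end{remark}

\subsection{A Safeguarded A-ManPG Algorithm}

A failed test supplies an explicit direction of negative curvature, namely
\begin{equation}\label{dir}
D=(e_j-Az_j)v^\top .
\end{equation}
Here $v=w_j$ for \eqref{T1}, and $v$ is a unit top eigenvector of $\Gamma$ for \eqref{T2}. Algorithm \ref{alg} adds these directions to A-ManPG; lines 3 and 4 are the iteration of \cite{cmxz}. We use the polar retraction
\[
\Retr_A(D)=(A+D)(I_r+D^\top X^\top XD)^{-1/2}.
\]

\begin{algorithm}[ht]
\caption{A-ManPG with Row Tests}\label{alg}
\begin{algorithmic}[1]
\STATE Input: a feasible $(A_0,B_0)$, a step size $h>0$, and constants $\delta\in(0,1/h)$, $\gamma\in(0,1)$.
\FOR{$k=0,1,\ldots$}
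\STATE Let $D_k$ minimize $F(A_k+D,B_k)+\|D\|_F^2/(2h)$ over tangent $D$. Set $A'=\Retr_{A_k}(\alpha D_k)$ with the largest $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ for which $F(A',B_k)\le F(A_k,B_k)-\delta\alpha\|D_k\|_F^2$.
\STATE With $A'$ fixed, obtain $B'$ from $B_k$ in the same way.
\STATE For each test that a row of $A_k$ fails at $(A_k,B_k)$, form the trial points $(\Retr_{A_k}(\gamma^iD),B_k)$, with $D$ from \eqref{dir} and integers $0\le i\le\log(k+2)$. Do likewise for $B_k$.
\STATE Let $(A_{k+1},B_{k+1})$ be the point of least $F$ among $(A',B')$ and the trial points.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For any data and any feasible starting point, the iterates of Algorithm \ref{alg} are bounded and all their limit points are row-stable.
\end{theorem}
\begin{proof}
See Appendix \ref{app:alg}.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Dense Stationary Points}

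Row-stability cannot be weakened to stationarity. Let $X^\top X$ and $Y^\top Y$ be positive definite, and let $(A,B)$ maximize $F$ on the compact feasible set. Suppose that row $j$ of $A$ is zero. For a unit vector $v$, the direction $D=(e_j-AU^\top x_j)v^\top$ is tangent and has $j$-th row $v^\top$. The directional derivatives of $F$ along $D$ and $-D$ sum to $2\tau>0$, which contradicts maximality. Hence $|S|=p$, and similarly $|T|=q$. Since $F$ is smooth at this point, the point is stationary.

\subsection{Spurious Local Minimizers}

Points of type (a) do occur. Take $r=1$, $\Sigma_x=I_p$ and $\Sigma_y=I_q$, and work on the event of Theorem \ref{thm:main}, which is described in Lemma \ref{lem:event}. For any $i\notin S_*$ and $j\notin T_*$, put $A=e_i/\|Xe_i\|$ and $B=e_j/\|Ye_j\|$. Applying that lemma to pairs of columns gives $x_l^\top V=O(\eta)$ for all $l$, and $x_l^\top U=O(\eta)$ for $l\ne i$. So $W=X^\top(V+U\Gamma)/\tau$ has $W_i=1$, and $|W_l|<1$ for $l\ne i$ when $C_0$ is large.

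The derivative of $F$ along a tangent vector $d$ of the first block is $\tau\sum_{l\ne i}(|d_l|-W_ld_l)$. This is positive for $d\ne0$, because $e_i$ is not tangent. The second block behaves in the same way. We obtain $(p-s_u)(q-s_v)$ strict local minimizers, each with $\hat\rho=O(\eta)$.

\subsection{Sharpness of Theorem \ref{thm:det}}

For part (i), let $k=\lfloor\tau^{-2}\rfloor\ge1$ and $A=B=I_r\otimes\mathbf 1_k/\sqrt k$. Choose $X,Y$ with orthonormal columns and $X^\top Y=AA^\top$. The point $(A,B)$ is stationary with $\Gamma=(\tau\sqrt k-1)I_r\preceq0$. It is row-stable because the right sides of both tests are always nonnegative (see the proof of Lemma \ref{lem:tests}). It has $|S|=k\|X_S\|_{(r)}^2$, so the order $\tau^{-2}$ is correct.

For part (ii), we construct data with a positive definite Gram matrix on which \emph{every global minimizer has $N_r$ nonzero rows, for every $\tau>0$}. Identify $\br^r$ with the hyperplane $\mathbf 1^\perp\subset\br^{r+1}$. Let $X_0\in\br^{r\times N_r}$ have the unit columns $(e_a-e_b)/\sqrt2$, $a<b$. If $U=X_0A$ is orthogonal, then
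\[
r=\Tr(U^\top X_0A)=\sum_{j\in S} t_j\,w_j^\top U^\top x_j\le\|A\|_{2,1}.
\]
Equality forces $w_j=U^\top x_j$, and then $X_0A=U$ gives $\sum_{j\in S} t_jx_jx_j^\top=I_r$. In the coordinates of $\br^{r+1}$ the right side is $I-\mathbf 1\mathbf 1^\top/(r+1)$. Comparing off-diagonal entries shows that all $N_r$ rows have norm $2/(r+1)$. Equality is attained at $A_0=2X_0^\top/(r+1)$.

Now take $X=Y=((1-\alpha)X_0^\top X_0+\alpha I)^{1/2}$, which has unit columns. Since $\Tr R\le r$ with equality for $A=B$, both blocks of a global minimizer of $F$ minimize $\|\cdot\|_{2,1}$ on the manifold, whatever $\tau$ is. Renormalizing $A_0$ shows that this minimum is at most $r+o(1)$ as $\alpha\downarrow0$. The minimizers are therefore bounded, and each of their limit points is an equality case above. For small $\alpha>0$ they all have $N_r$ nonzero rows.

\section{Conclusion}

The Sparse CCA model \eqref{scca} has spurious local minimizers, but under Assumption \ref{ass} none of them is misleading. Each is sparse, each reports its population correlations correctly up to sampling error, and these correlations bound its estimation error. The proofs use only stationarity and two inequalities per row, which a small addition to A-ManPG guarantees in the limit. We have not optimized the constants, so the theorems do not cover the particular numerical penalties used in \cite{cmxz}.

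\appendix

\section{Preliminaries on Optimality Conditions}\label{app:pre}

The differential of $A\mapsto A^\top X^\top XA$ at a feasible point sends $AM/2$ to $M$ for every symmetric $M$. Hence the constraint defines a smooth manifold even when $X^\top X$ is singular. A matrix $D$ is tangent when $U^\top XD$ is skew-symmetric, and the normal space is $\{X^\top UM:M=M^\top\}$.

Stationarity in the first block, as defined in \cite{cmxz}, thus means that $\tau W=X^\top(V+UM)$ for some symmetric $M$ and some $W\in\partial\|A\|_{2,1}$. It holds at local minimizers by the multiplier rule. The rows of $W$ have norm at most one, and equal $w_j^\top$ for $j\in S$. Multiplying by $A^\top$ and using $A^\top W=\Lambda$ gives $M=\tau\Lambda-R$. So $R$ is symmetric, and
\begin{equation}\label{kkt}
\tau W=X^\top(V+U\Gamma),\qquad \Gamma=\tau\Lambda-R\succeq-I_r .
\end{equation}
For $j\in S$ this reads
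\begin{equation}\label{kktrow}
\Lambda z_j=w_j-g_j/\tau,\qquad g_j:=(V-UR)^\top x_j .
\end{equation}
Note that $\|V-UR\|=\|(I-UU^\top)V\|\le1$.

\begin{lemma}\label{lem:curv}
Let $(A,B)$ be stationary, and let $D$ be tangent with rows $d_i^\top$ that vanish outside $S$. Then $F(\Retr_A(\alpha D),B)=F(A,B)+\frac{\alpha^2}{2}\mathcal Q(D)+O(\alpha^3)$, where
\[
\mathcal Q(D)=\tau\sum_{i\in S}\frac{\|d_i\|^2-(w_i^\top d_i)^2}{t_i}-\Tr(\Gamma D^\top X^\top XD).
\]
\end{lemma}
\begin{proof}
The curve is supported on $S$ and equals $A+\alpha D-\frac{\alpha^2}{2}AD^\top X^\top XD+O(\alpha^3)$. On matrices supported on $S$, the function $F(\cdot,B)$ is smooth near $A$. Its gradient is $(X^\top U\Gamma)_S$ by \eqref{kkt}, and its Hessian is the first term of $\mathcal Q$. The gradient is orthogonal to $D$, and its inner product with $AD^\top X^\top XD$ is $\Tr(\Gamma D^\top X^\top XD)$.
\end{proof}

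\begin{lemma}\label{lem:tests}
The direction \eqref{dir} is tangent at every feasible point. If a stationary point fails \eqref{T1} or \eqref{T2}, the corresponding direction has $\mathcal Q(D)<0$. Hence local minimizers are row-stable.
\end{lemma}
\begin{proof}
We have $XD=(x_j-Uz_j)v^\top$. So $U^\top XD=0$ and $\Tr(\Gamma D^\top X^\top XD)=\nu_j^2v^\top\Gamma v$. The rows of $D$ vanish outside $S$, and $d_i=c_iv$ with $c_i=\mathbf 1_{i=j}-t_iw_i^\top z_j$ for $i\in S$. The sum in $\mathcal Q(D)$ is at most
\[
\sum_{i\in S}c_i^2/t_i=z_j^\top\Lambda z_j-2w_j^\top z_j+1/t_j .
\]
If $v=w_j$, the $j$-th term of that sum in $\mathcal Q(D)$ vanishes, and the other terms total at most $\sum_{i\ne j}t_i(w_i^\top z_j)^2\le z_j^\top\Lambda z_j$.
\end{proof}

The next lemma says that each selected variable is substantially correlated with the fitted variates.

\begin{lemma}\label{lem:angle}
At a row-stable point, every $j\in S$ satisfies
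\begin{equation}\label{angle}
1\le\sqrt2\,\frac{\|z_j\|}{\|x_j\|}+\frac{4\|g_j\|+\|z_j\|}{\tau}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{kkt}, $x_j\neq0$. Drop the index $j$, and put $\theta=\|g\|/\tau$, $\ell=w^\top\Lambda w$ and $b=z^\top\Lambda z$. If $\theta<1$, then \eqref{kktrow} and the Cauchy--Schwarz inequality give
\begin{equation}\label{lb}
b\le(1+\theta)\|z\|,\qquad \ell b\ge(w^\top\Lambda z)^2\ge(1-\theta)^2 .
\end{equation}
We may assume $\theta<1/4$, since otherwise \eqref{angle} is trivial. Test \eqref{T1} and $\|R\|\le1$ give $\nu^2\ell\le b+\nu^2/\tau$. Multiply by $b/(1+\theta)^2$, and use \eqref{lb} together with $(1-\theta)^2/(1+\theta)^2\ge1-4\theta$. This yields
\[
\nu^2(1-4\theta)\le\|z\|^2+\nu^2\|z\|/\tau .
\]
Since $\nu^2=\|x\|^2-\|z\|^2$, we get $1-2\|z\|^2/\|x\|^2\le4\theta+\|z\|/\tau$. Finally, $1-y\le\max\{0,1-y^2\}$ for $y\ge0$.
\end{proof}

\begin{lemma}\label{lem:radial}
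Let $(A,B)$ be a local minimizer. Suppose that $J\subseteq S$, $|J|=N_r+1$, and $X_J^\top X_J$ has condition number at most $\kappa$. Then some $j\in J$ satisfies $\tau\le3\|g_j\|+\kappa\|R\|\|z_j\|$.
\end{lemma}
\begin{proof}
Let $D$ have rows $c_jw_j^\top$ for $j\in J$, and zero rows elsewhere. Tangency imposes $N_r$ linear equations on $c$, so it has a solution $c\ne0$. The first term of $\mathcal Q(D)$ vanishes, and $\mathcal Q(D)\ge0$ gives $\tau\|XD\Lambda^{1/2}\|_F^2\le\|R\|\|XD\|_F^2$. Therefore
\[
\tau\sum_{j\in J}c_j^2\,w_j^\top\Lambda w_j\le\kappa\|R\|\sum_{j\in J}c_j^2 .
\]
In the notation of \eqref{lb}, some $j\in J$ has $\tau\ell\le\kappa\|R\|$. If $\theta\ge1/3$ we are done. Otherwise \eqref{lb} gives $\ell\|z\|\ge(1-\theta)^2/(1+\theta)\ge1-3\theta$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
By \eqref{kyfan}, for every $J\subseteq S$,
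\begin{equation}\label{sums}
\sum_{j\in J}\|z_j\|^2\le\|X_J\|_{(r)}^2,\qquad \sum_{j\in J}\|g_j\|^2\le\|X_J\|_{(r)}^2 .
\end{equation}
Taking the Euclidean norm of \eqref{angle} over $j\in S$ proves (i). Part (ii) follows from Lemma \ref{lem:radial}, since $\|g_j\|$, $\|z_j\|$ and $\|R\|$ are at most one.
\end{proof}

\section{Analysis for Gaussian Data}\label{app:stat}

In this appendix $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $K$ and \emph{not on $C_0$}. We enlarge $C_0$ finitely many times. Assumption \ref{ass} gives $\tau^2r\le1$ and $\eta\sqrt{s_*}\le1/C_0$. Probability enters only through the first lemma.

\begin{lemma}\label{lem:event}
Let $Z=[X,Y]$. With probability at least $1-2(p+q)^{-2}$, for every set $I$ of at most $n$ columns there is $\tilde Z\in\br^{n\times|I|}$ such that
\[
\tilde Z^\top\tilde Z=\Sigma_{II},\qquad\|Z_I-\tilde Z\|_{(r)}\le7\sqrt K\,\eta\sqrt{|I|}.
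\]
\end{lemma}
\begin{proof}
Fix $I$ with $|I|=m\geq1$. Then $Z_I$ has the law of $G\Sigma_{II}^{1/2}/\sqrt n$, where $G$ is an $n\times m$ standard Gaussian matrix, and $\|\Sigma_{II}\|\le2K$. The function $\psi(G)=\min_{O^\top O=I_m}\|G-\sqrt nO\|_{(r)}$ is $1$-Lipschitz in the Frobenius norm. Taking $O$ to be the polar factor of $G$ gives $\psi(G)\le\sqrt r\max_i|\sigma_i(G)-\sqrt n|$.

By \cite[Theorem II.13]{ds}, this maximum exceeds $\sqrt m+u$ with probability at most $2e^{-u^2/2}$. Hence $\mathbb E\psi\le\sqrt r(\sqrt m+\sqrt{2\pi})\le4\sqrt{rm}$. Gaussian concentration gives $\mathbb P(\psi>\mathbb E\psi+u)\le e^{-u^2/2}$. So, except with probability $(p+q)^{-3m}$,
\[
\psi(G)\le4\sqrt{rm}+\sqrt{6m\log(p+q)}\le\eta\sqrt{22mn}.
\]
Multiply by $\sqrt{2K/n}$, and take a union bound over $m$ and the at most $(p+q)^m$ sets of size $m$.
\end{proof}

\begin{remark}
When $n<p$, Chen et al.\ \cite{cmxz} replace $X^\top X$ by $(1-\alpha)X^\top X+\alpha I$ in the constraint, and similarly for $Y$. This is \eqref{scca} with penalty $(1-\alpha)\tau$ for the data obtained by stacking $\sqrt{1-\alpha}\,Z$ on $\sqrt\alpha\,I_{p+q}$. Padding $\tilde Z$ with zeros adds at most $\alpha\|Z_I\|_{(r)}+\sqrt{\alpha|I|}$ to the error in Lemma \ref{lem:event}. Our theorems therefore apply to that variant when $\alpha\le\eta^2$.
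\end{remark}

From now on we work on this event and fix a row-stable point. For large $C_0$, Lemma \ref{lem:event} implies that
\begin{equation}\label{cond}
\text{all singular values of $X_I$ and $Y_I$ lie in }\big[1/(2\sqrt K),\,2\sqrt K\big]\ \text{ whenever }|I|\lesssim s_* .
\end{equation}
We begin with a crude bound on the supports.

\begin{lemma}\label{lem:crude}
We have $|S|\le n/3$, $\tau^2|S|\lesssim r$ and $\|X_S\|_{(r)}\lesssim\sqrt r$. The same holds for $T$ and $Y$.
\end{lemma}
\begin{proof}
Take $I\subseteq S$ with $|I|=\min\{|S|,n\}$. By \eqref{angle}, \eqref{cond} and $\tau\le1$, each $j\in I$ has $\tau\lesssim\|z_j\|+\|g_j\|$. Then \eqref{sums} and Lemma \ref{lem:event} give
\[
\tau\sqrt{|I|}\lesssim\|X_I\|_{(r)}\lesssim\sqrt r+\eta\sqrt{|I|}.
\]
For large $C_0$ the last term is absorbed on the left. So $|I|\lesssim r/\tau^2\le n/C_0^2$, which forces $|I|\le n/3$ and $I=S$. All three claims follow.
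\end{proof}

At this size $X_S$ may still be badly conditioned, and $A$ may be large. The next lemma shows that this can happen only in a few directions.

Put $m=\max\{|S|,|T|,s_*\}$, $\xi=\eta\sqrt m$, $J=S\cup S_*$ and $J'=T\cup T_*$. Since $|J|+|J'|\le3m\le n$, Lemma \ref{lem:event} provides $[\tilde X,\tilde Y]$ whose Gram matrix is the population covariance of these columns, with
\[
\|X_J-\tilde X\|_{(r)}+\|Y_{J'}-\tilde Y\|_{(r)}\lesssim\xi .
\]
Let $\Pi$ project onto the right singular vectors of $A$ whose singular values exceed $2\sqrt K$. Put $A^\circ=A(I_r-\Pi)$, so that $\|A^\circ\|\le2\sqrt K$. Define $\Pi'$ and $B^\circ$ from $B$ in the same way. Finally put $\Sigma_J=(\Sigma_x)_{JJ}$ and $\Theta=\Sigma_x^{-1}\Sigma_{xy}B^\circ$. The matrix $\Theta$ is supported on $S_*$.

\begin{lemma}\label{lem:pop}
For every orthogonal projector $P\in\br^{r\times r}$,
\begin{align}
\|\Pi\|_F+\|\Pi'\|_F+\|U-\tilde XA^\circ_J\|_F+\|V-\tilde YB^\circ_{J'}\|_F&\lesssim\xi,\label{p1}\\
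\|X_J^\top U-\Sigma_JA_J^\circ\|_F+\|X_J^\top V-\Sigma_J\Theta_J\|_F&\lesssim\xi,\label{p2}\\
\|\tau W_JP-\Sigma_J(\Theta+A^\circ\Gamma)_JP\|_F&\lesssim\xi(1+\|\Gamma P\|).\label{p3}
\end{align}
\end{lemma}
\begin{proof}
Let $E=X_J-\tilde X$. If $u$ is a left singular vector of $A_J$ with singular value $\sigma>2\sqrt K$, then $\|X_Ju\|=1/\sigma$, whereas $\|\tilde Xu\|\ge1/\sqrt K$. Thus $\|Eu\|\ge1/(2\sqrt K)$. There are at most $r$ such vectors and they are orthonormal, so
\[
\|\Pi\|_F^2=\mathrm{rank}\,\Pi\le4K\|E\|_{(r)}^2 .
\]
Also $U-\tilde XA_J^\circ=U\Pi+EA_J^\circ$. With \eqref{kyfan} and the same argument for $B$, this proves \eqref{p1}.

Since $\tilde X^\top\tilde YB^\circ_{J'}=(\Sigma_x\Theta)_J=\Sigma_J\Theta_J$, the two matrices in \eqref{p2} equal
\[
E^\top U+\tilde X^\top(U-\tilde XA_J^\circ)\quad\text{and}\quad E^\top V+\tilde X^\top(V-\tilde YB_{J'}^\circ).
\]
As $\|\tilde X\|\le\sqrt K$, this proves \eqref{p2}. Substituting \eqref{p2} into \eqref{kkt} gives \eqref{p3}.
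\end{proof}

We next use the second test to control $\Lambda$. For $I\subseteq S$ write $\Lambda(I)=\sum_{j\in I}t_jw_jw_j^\top=A_I^\top W_I$. Put
\[
\zeta=1/(64K),\qquad H=\{j\in S:\|z_j\|>\zeta\},\qquad L_0=S\setminus H .
\]
By \eqref{sums}, Lemma \ref{lem:crude} and \eqref{cond},
\begin{equation}\label{H}
|H|\lesssim r,\qquad \nu_j^2\ge1/(4K)-\zeta^2\ge1/(8K)\quad\text{for }j\in L_0 .
\end{equation}

\begin{lemma}\label{lem:Lambda}
With $s=|S|$, we have $\|\Lambda(L_0)\|_F\lesssim\sqrt s$, $\Tr\Lambda\lesssim\sqrt{rs}$ and $\tau^2\|\Lambda\|\lesssim1$, provided that $s=m$.
\end{lemma}
\begin{proof}
Suppose first that $\tau\|\Lambda\|\le2$. From $\Lambda=(A^\circ_S)^\top W_S+\Pi\Lambda$ and \eqref{p1}, we get $\|\Lambda\|_F\lesssim\sqrt s+\xi/\tau\lesssim\sqrt s$. The claims follow from $0\preceq\Lambda(L_0)\preceq\Lambda$, $\Tr\Lambda\le\sqrt r\|\Lambda\|_F$ and $\tau\le1$.

Suppose now that $\tau\|\Lambda\|>2$. Then $\lambda_{\max}(\Gamma)\ge\tau\|\Lambda\|/2$ and $\|\Lambda\|>2$. For $j\in L_0$, test \eqref{T2} and \eqref{H} give
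\[
\frac{\|\Lambda\|}{16K}\le\zeta^2\|\Lambda\|+2\zeta+\frac1{t_j}\le\frac{\|\Lambda\|}{32K}+\frac1{t_j}.
\]
So $t_j\le32K/\|\Lambda\|$, and $A_{L_0}^\top A_{L_0}=\sum_{j\in L_0}t_j^2w_jw_j^\top\preceq32KI_r$. It follows that $\|\Lambda(L_0)\|_F\le\|A_{L_0}\|\sqrt s\lesssim\sqrt s$. For the remaining rows, \eqref{cond}, \eqref{kyfan} and Lemma \ref{lem:crude} give
\[
\|A_H\|_F\lesssim\|X_HA_H\|_F=\|U-X_{L_0}A_{L_0}\|_F\le\sqrt r+\|X_S\|_{(r)}\|A_{L_0}\|\lesssim\sqrt r .
\]
Hence $\Tr\Lambda(H)\le\sqrt{|H|}\,\|A_H\|_F\lesssim r$, and $\Tr\Lambda\lesssim\sqrt{rs}+r\lesssim\sqrt{rs}$. Finally, Lemma \ref{lem:crude} gives $\tau^2\|\Lambda\|\lesssim\tau^2(\sqrt s+r)\lesssim\tau\sqrt r+\tau^2r\le2$.
\end{proof}

To prove sparsity we estimate one quantity in two ways. The first test forces the subgradient $W$ to have much of its mass on the lower eigenspaces of $\Gamma$. The population equation \eqref{p3} shows that it cannot, unless $|S|\lesssim s_*$.

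\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) If $m=s_*$ there is nothing to prove. By symmetry we may assume $m=s=|S|$. Put
\[
\epsilon=\sqrt{s_*/s}+\eta/\tau\le2 ,
\]
so that $\xi\le\epsilon\tau\sqrt s$ and $\max\{s_*,\sqrt{rs}\}\le\epsilon s$. We will show that $\epsilon\gtrsim1$.

Let $L=\{j\in L_0\setminus S_*:t_j\le1\}$. At most $\Tr\Lambda$ rows have $t_j>1$. So \eqref{H} and Lemma \ref{lem:Lambda} give
\begin{equation}\label{few}
|J\setminus L|\le s_u+|H|+\Tr\Lambda\lesssim\epsilon s .
\end{equation}
Writing $X_J=\tilde X+E$ and using \eqref{kyfan} and Lemma \ref{lem:Lambda}, we also have
\[
\sum_{j\in S}z_j^\top\Lambda z_j\le\|X_J^\top U\Lambda^{1/2}\|_F^2\lesssim\Tr\Lambda+\xi^2\|\Lambda\|\lesssim\epsilon s .
\]
Test \eqref{T1} and \eqref{H} now yield
\begin{equation}\label{pos}
\sum_{j\in L}\max\{w_j^\top\Gamma w_j,0\}\lesssim\epsilon\tau s .
\end{equation}

Let $P$ project onto the eigenvectors of $\Gamma$ with eigenvalues at most one. Since $\Gamma\succeq-I_r$,
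\begin{equation}\label{P}
\|\Gamma P\|\le1,\qquad\Gamma P\preceq\Gamma,\qquad I_r-2P\preceq\Gamma .
\end{equation}
The last relation, \eqref{few} and \eqref{pos} give the lower bound
\begin{equation}\label{lower}
2\|W_LP\|_F^2\ge|L|-\sum_{j\in L}w_j^\top\Gamma w_j\ge s-C\epsilon s .
\end{equation}

For the upper bound, put $\Delta=(\Theta+A^\circ\Gamma)_JP$. By \eqref{p3} and \eqref{P},
\begin{equation}\label{Delta}
\|\tau W_JP-\Sigma_J\Delta\|_F\lesssim\epsilon\tau\sqrt s .
\end{equation}
Since $|J|\le2s$, this implies $\|\Delta\|_F\lesssim\tau\sqrt s$. By \eqref{few}, the rows outside $L$ contribute at most $\sqrt{|J\setminus L|}\,\|\Delta\|_F\lesssim\sqrt\epsilon\,\tau s$ to $\langle W_JP,\Delta\rangle$. On $L$ we have $\Theta_L=0$, so
\[
\langle W_LP,\Delta_L\rangle=\Tr\big(\Lambda(L)(I_r-\Pi)\Gamma P\big)\le\sum_{j\in L}t_jw_j^\top\Gamma w_j+\|\Lambda(L)\|_F\|\Pi\|_F\lesssim\epsilon\tau s .
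\]
The first inequality uses \eqref{P}. The second uses $t_j\le1$, \eqref{pos}, \eqref{p1} and $\|\Lambda(L)\|_F\le\|\Lambda(L_0)\|_F\lesssim\sqrt s$. Pairing the matrix in \eqref{Delta} with $\Delta$, we obtain
\[
K^{-1}\|\Delta\|_F^2\le\langle\Sigma_J\Delta,\Delta\rangle\le\tau\langle W_JP,\Delta\rangle+C\epsilon\tau\sqrt s\,\|\Delta\|_F\lesssim\sqrt\epsilon\,\tau^2s .
\]
Inserting this into \eqref{Delta} gives $\|W_LP\|_F^2\lesssim\sqrt\epsilon\,s$. Comparison with \eqref{lower} shows that $\epsilon\ge c$ for some $c=c(K)>0$. If $C_0\ge2/c$, then $\sqrt{s_*/s}\ge c/2$, which proves (i).

(ii) By (i), $\xi\lesssim\eta\sqrt{s_*}\le1/C_0$. A nonzero projector has Frobenius norm at least one, so \eqref{p1} forces $\Pi=\Pi'=0$. Thus $A^\circ=A$, $B^\circ=B$ and $\|A\|,\|B\|\le2\sqrt K$. Now $A^\top\Sigma_{xy}B=(\tilde XA_J)^\top(\tilde YB_{J'})$, and by \eqref{p1} this differs from $U^\top V$ by $O(\xi)$ in Frobenius norm. The other two terms are bounded in the same way.

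(iii) We have
\begin{equation}\label{LF}
\tau\|\Lambda\|_F\le\tau\|A\|\sqrt{|S|}\lesssim\omega\le1 ,
\end{equation}
so $\|\Gamma\|\lesssim1$. Taking $P=I_r$ in \eqref{p3} gives $\|\Theta+A\Gamma\|_F\lesssim\omega$. Since $\Theta-AR=(\Theta+A\Gamma)-\tau A\Lambda$, the first term of (iii) is $O(\omega)$. The second follows by symmetry.

(iv) Here $s_*=r$ and $\Theta=0$. Suppose that $|S|>N_r$. Then (i) gives $N_r\lesssim r$, so $r\lesssim1$ and $\xi\lesssim\eta$. By (ii), $\|R\|\lesssim\eta$. By \eqref{p2} and \eqref{cond}, $\|z_j\|\lesssim1$ and $\|g_j\|\le\|V^\top x_j\|+\|R\|\|z_j\|\lesssim\eta$ for $j\in S$. Lemma \ref{lem:radial} applies with $\kappa=16K^2$ and gives $\tau\lesssim\eta$. This is false for large $C_0$. The same argument applies to $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dich}]
Put $M=A_*^\top\Sigma_xA$ and $N=\Sigma_x^{1/2}(A-A_*M)$. Thus $N$ is the component of $\Sigma_x^{1/2}A$ orthogonal to the columns of $\Sigma_x^{1/2}A_*$, and $\|N\|\le2K$. The columns of $\Sigma_x^{-1}\Sigma_{xy}B$ lie in the span of $A_*$, so Theorem \ref{thm:main}(iii) gives $\hat\rho\|N\|_F\le\|NR\|_F\lesssim\omega$.

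Let $Q$ be an orthogonal polar factor of $M$. Since $M^\top M=A^\top\Sigma_xA-N^\top N$, Theorem \ref{thm:main}(ii) gives
\[
\|M-Q\|_F\le\|M^\top M-I_r\|_F\lesssim\omega+\|N\|_F .
\]
As $\hat\rho\le1$, both $\hat\rho\|M-Q\|_F$ and $\hat\rho\|N\|_F$ are $O(\omega)$. Moreover, $\|\Sigma_x^{1/2}(A-A_*Q)\|_F^2=\|M-Q\|_F^2+\|N\|_F^2$. The same argument with $M'=B_*^\top\Sigma_yB$ completes the proof of \eqref{cert}.

Suppose that $\hat\rho\ge C_2\omega$ with $C_2$ large. Then $\sigma_{\min}(M)$ and $\sigma_{\min}(M')$ are at least $1/2$. Hence $A^\top\Sigma_{xy}B=M^\top\diag(\rho_1,\dots,\rho_r)M'$ has smallest singular value at least $\rho_r/4$. Theorem \ref{thm:main}(ii) gives $\rho_r/4\le\hat\rho+C_1\omega\le2\hat\rho$, which yields (b).

Suppose finally that $\hat\rho<C_2\omega$ and $\rho_r\ge C_3\omega$. We lower $F$ by replacing the weakest pair. Rotate so that $R$ is diagonal with $|R_{rr}|=\hat\rho$, and let the subscript $-$ denote the first $r-1$ columns. Choose $c\ne0$ such that $u=A_*c$ satisfies $U_-^\top Xu=0$, and let $v_0=B_*c'$ with $c'$ a positive multiple of $c$. These vectors are supported on $S_*$ and $T_*$, so by \eqref{cond} we can scale them to have $\|Xu\|=\|Yv_0\|=1$. Then $\|c\|=\|\tilde Xu_J\|\ge1-C\xi\ge1/2$, and likewise $\|c'\|\ge1/2$. Hence
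\[
u^\top X^\top Yv_0\ge u^\top\Sigma_{xy}v_0-C\xi\ge\rho_r/4-C\omega .
\]
By \eqref{kkt}, \eqref{cond} and \eqref{LF}, the matrix $X_J^\top(V-UR)=\tau W_J-\tau X_J^\top U\Lambda$ has norm $O(\omega)$. Since $R$ is diagonal and $U_-^\top Xu=0$, it follows that $\|V_-^\top Xu\|\lesssim\omega$.

Put $v_1=v_0-B_-V_-^\top Yv_0$. Then $V_-^\top Yv_1=0$, $\|Yv_1\|\le1$, and $u^\top X^\top Yv_1\ge\rho_r/4-C\omega>0$ for large $C_3$. With $v=v_1/\|Yv_1\|$, the point $([A_-,u],[B_-,v])$ is feasible. Its penalty exceeds that of $(A,B)$ by at most $\tau(\|u\|_1+\|v\|_1)$. This is $O(\omega)$ by \eqref{cond}, because $u$ and $v$ are supported on $J$ and $J'$. So $F$ decreases by at least $\rho_r/4-\hat\rho-C\omega\ge\rho_r/8$.
\end{proof}

\section{Convergence of Algorithm \ref{alg}}\label{app:alg}

The first-order part follows the descent argument of \cite{manpg,cmxz}. We include it because our manifolds need not be compact.

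\begin{proof}[Proof of Theorem \ref{thm:alg}]
Strong convexity of the subproblem gives $F(A_k+D_k,B_k)\le F(A_k,B_k)-\|D_k\|_F^2/h$. For $\alpha\in[0,1]$, put $G=I_r+\alpha^2D_k^\top X^\top XD_k$. Multiplying $A_k+\alpha D_k$ on the right by $G^{-1/2}$ increases no row norm, and changes the trace term by at most $\Tr(G^{1/2}-I_r)\le\alpha^2\|XD_k\|_F^2/2$. By convexity of $F(\cdot,B_k)$,
\[
F(\Retr_{A_k}(\alpha D_k),B_k)\le F(A_k,B_k)-\alpha\big(1/h-\alpha\|X\|^2/2\big)\|D_k\|_F^2 .
\]
Since $\delta<1/h$, the accepted steps are bounded away from zero. The same holds for the second block. We have $F\ge-r+\tau(\|A\|_{2,1}+\|B\|_{2,1})$ on the feasible set. Hence the iterates are bounded, their values decrease to a limit $\bar F$, and the proximal directions of both blocks tend to zero.

Let $(A,B)$ be the limit of a subsequence, so that $F(A,B)=\bar F$. Optimality of $D_k$ gives
\[
\tau W_k+D_k/h=X^\top(YB_k+XA_kM_k),\qquad W_k\in\partial\|A_k+D_k\|_{2,1},\qquad M_k=M_k^\top .
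\]
Multiplying by $A_k^\top$ shows that $M_k$ is bounded. A further subsequence therefore yields \eqref{kkt} at $(A,B)$. The intermediate points $A'$ also tend to $A$, so the same argument applies to the second block. Thus $(A,B)$ is stationary.

Suppose that a nonzero row $j$ of $A$ fails a test. Both sides of the test are continuous near $(A,B)$, since $\Lambda$ is a continuous function of $A$. So row $j$ eventually fails it along the subsequence. After a further extraction, the directions \eqref{dir} converge to a direction $D$ associated with the same test at $(A,B)$. By Lemmas \ref{lem:curv} and \ref{lem:tests}, $F(\Retr_A(\gamma^iD),B)<\bar F$ for some fixed $i$. For large $k$, line 5 tries this $i$, and continuity gives $F(A_{k+1},B_{k+1})<\bar F$. This is a contradiction. The rows of $B$ are treated identically.
\end{proof}

\end{document}
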